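# Dual pairs of alternating sign matrices: universality and NP-completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the set of discrete copulas in a self-dual discrete imprecise copula whose bounds correspond to alternating sign matrices and differ by at most one. We prove that every rational polytope, including the empty one, is affinely isomorphic to such a set. If the imprecise copula is also required to be coherent, then every rational polytope still occurs as a face, and it is NP-complete to decide whether the set contains a permutation matrix. We show that a certificate of sure loss may need exponentially many rectangles. Finally, we prove that $n-2$ main defect transformations turn every discrete quasi-copula of size $n\ge3$ into a copula, so the known chain of dense dual pairs is as long as possible.

**Keywords:** Imprecise copulas, Discrete quasi-copulas, Duality, Alternating sign matrices, Coherence, NP-completeness.

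## 1. Introduction

When data or expert opinion do not single out one probability distribution, the theory of imprecise probability [17] works with lower and upper bounds. To model uncertain dependence between two random variables, one places such bounds on their copula. The infimum $P$ and the supremum $Q$ of a set of copulas satisfy four inequalities on every rectangle, and Montes et al. [9] took these inequalities as the definition of an *imprecise copula* $(P,Q)$. The copulas between $P$ and $Q$ form its *credal set*. The pair *avoids sure loss* if this set is nonempty, and is *coherent* if its envelopes are exactly $P$ and $Q$.

A natural way to look for a copula in $(P,Q)$ uses the defect transformations of Dibala et al. [3]. Omladič and Stopar [12] showed that alternating the main and the opposite transformation shrinks $(P,Q)$ towards a *self-dual* imprecise copula, also called a *dual pair*. They also found an imprecise copula with an empty credal set, and gave a criterion for this to happen. Dual pairs are the cases that the shrinking procedure cannot simplify, so one would like to know which copulas they contain.

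On a uniform grid, copulas correspond to bistochastic matrices and extreme quasi-copulas to alternating sign matrices (ASM). Košir and Perrone [4] began the systematic study of dual pairs of ASM. They constructed a maximal chain of dense pairs and a family of non-dense pairs, and proved coherence by exhibiting two or three permutation matrices in each pair. They asked whether a dual pair of ASM can fail to avoid sure loss. Košir, Perrone and Stopar [5] recently gave such a pair for every size $n\ge17$, and proved that all imprecise copulas with dense ASM bounds are coherent. These results leave open what the credal set of a dual pair can look like, and whether coherence guarantees a permutation matrix.

We answer both questions. It is enough to use dual pairs of ASM of *width one*, that is, with $\max(Q-P)=1$ in the integer normalization, as in the examples of [4].

- Every rational polytope, possibly empty, is affinely isomorphic to the credal set of such a pair, and to a face of the credal set of a coherent one. The pairs are built in polynomial time (Theorem 4.3).
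- The criterion of Omladič and Stopar may need exponentially many rectangles to detect sure loss in such a pair (Theorem 4.4).
- A coherent pair of this kind need not contain a permutation matrix, and deciding whether it does is NP-complete (Theorem 5.2).

Chains of dual pairs turn out to be much more restricted. A chain on a grid of size $n\ge3$ has at most $n-2$ members, which is the length of the chain in [4] (Theorem 6.1).

Our main tool is a construction that turns a planar system of linear equations into a dual pair. Its smallest instance is a dense pair from [4]. The way we prepare the equations is standard. Universality theorems based on binary expansions are known for three-way transportation polytopes [2] and local marginal polytopes [13]. We remove crossings with an additive version of the planar crossover [8], and our parity gadget follows Tseitin [15]. For a related hardness result, see Liu and Meng [7], who count permutations under monotone interval restrictions. In their setting existence is easy to decide.

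Section 2 fixes notation and gives a criterion for duality. Section 3 presents the construction. We apply it to polytopes and sure loss in Section 4, and to permutation matrices in Section 5. Section 6 treats chains, and Section 7 lists some open questions.

## 2. Discrete imprecise copulas and a criterion for duality

### 2.1. Discrete quasi-copulas and their defects

Let $L_n=\{0,1,\dots,n\}$. The elements of $L_n^2$ are called *grid points*, and we use matrix directions. For an $n\times n$ matrix $A$ with row and column sums $1$, put
$$Q(A)(r,s)=\sum_{i\le r,\ j\le s}a_{ij},\qquad (r,s)\in L_n^2 .$$
This function is a *discrete copula* if $A$ is bistochastic, and a *permutation copula* if $A$ is a permutation matrix. It is a *discrete quasi-copula* if it is increasing and $1$-Lipschitz in each variable. A quasi-copula is *proper* if it is not a copula. The integer-valued discrete quasi-copulas are exactly the functions $Q(A)$ with $A$ an ASM.

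A rectangle $R=[i,j]\times[k,l]$, with $i\le j$ and $k\le l$, has *main corners* $a=(i,k)$, $c=(j,l)$ and *opposite corners* $b=(i,l)$, $d=(j,k)$. Its volume is
$$V_Q(R)=Q(a)+Q(c)-Q(b)-Q(d),$$
which is the sum of the matrix entries inside $R$. The main and the opposite transformation are
$$Q_M(x)=Q(x)-\min_{x\text{ a main corner of }R}V_Q(R),\qquad 
Q_O(x)=Q(x)+\min_{x\text{ an opposite corner of }R}V_Q(R).$$
Degenerate rectangles are allowed, so $Q_O\le Q\le Q_M$.

### 2.2. Imprecise copulas and dual pairs

**Definition 2.1.** A pair $(P,Q)$ of functions on $L_n^2$ is a *discrete imprecise copula* if both have the boundary values of a discrete copula and
$$Q(a)+P(c)-P(b)-P(d)\ge0,\qquad Q(a)+Q(c)-Q(b)-P(d)\ge0 \tag{1}$$
for every rectangle, with its main corners $a,c$ and its opposite corners $b,d$ taken in either order. It is a *dual pair* if moreover $P_M=Q$ and $Q_O=P$. It is a *dual pair of ASM* if in addition $P$ and $Q$ are integer-valued.

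The bounds of an imprecise copula are quasi-copulas with $P\le Q$ [9, Prop. 2]. The inequalities (1) give $P_M\le Q$ and $P\le Q_O$. For every quasi-copula $P$, discrete or full-domain, $(P,P_M)$ is an imprecise copula [12, Thm. 7].

We write $\mathcal C(P,Q)$ for the set of discrete copulas $C$ with $P\le C\le Q$. A grid point $x$ is *fixed* if $P(x)=Q(x)$, and *free* otherwise.

**Definition 2.2.** Let $\mathcal F$ be a family of discrete copulas.

1. A pair of functions $(P,Q)$ is *$k$-consistent* with $\mathcal F$ if the following holds. For every set $X$ of at most $k$ grid points, every $x\in X$ and every $\alpha\in\{P(x),Q(x)\}$, some $C\in\mathcal F$ satisfies $C(x)=\alpha$ and $P\le C\le Q$ on $X$.
2. A *mirror* at $x$ is a rectangle with corner $x$ that has volume zero for all $C\in\mathcal F$, and whose two corners adjacent to $x$ are fixed.

**Lemma 2.3.** *Suppose that $(P,Q)$ is $4$-consistent with $\mathcal F$. Suppose also that every free point $x$ has a mirror of which it is a main corner, and a mirror of which it is an opposite corner. Then $(P,Q)$ is a dual pair.*

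*Proof.* The boundary conditions follow by taking $X=\{x\}$. Now let $X$ be the set of corners of a rectangle $R$. If we choose $C$ with $C(c)=P(c)$, then the first expression in (1) is at least $V_C(R)\ge0$. For the second expression we choose $C$ with $C(b)=Q(b)$. Hence $(P,Q)$ is an imprecise copula, and $P\le P_M\le Q$ and $P\le Q_O\le Q$. This gives the duality equations at fixed points.

Let $x$ be free and let $R$ be a mirror at $x$. Denote the corners adjacent to $x$ by $p,q$ and the remaining corner by $x'$. Then $C(x)=C(p)+C(q)-C(x')$ for all $C\in\mathcal F$.

If $x$ is a main corner, choose $C$ within the bounds at the four corners and with $C(x)=Q(x)$. Then
$$Q(x)\le P(p)+P(q)-P(x')=P(x)-V_P(R)\le P_M(x).$$
If $x$ is an opposite corner, choose $C$ in the same way with $C(x)=P(x)$. Then
$$P(x)\ge Q(p)+Q(q)-Q(x')=Q(x)+V_Q(R)\ge Q_O(x).\qquad\square$$

## 3. Wire construction

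### 3.1. Diagrams and their copulas

**Definition 3.1.** A *diagram* is a nonempty finite set of horizontal and vertical segments in the plane, called *wires*. Some horizontal wires are grouped into disjoint pairs $(y,z)$, where the *inner wire* $y$ lies in the relative interior of $z$. We require the following.

- **(D1)** The lines that contain a wire, and the lines perpendicular to a wire through one of its endpoints, are all distinct. The only exception is that the two wires of a pair lie on one line.
- **(D2)** Every wire meets a perpendicular wire.
- **(D3)** Every inner wire $y$ meets exactly two or three vertical wires. The leftmost and the rightmost are its *side wires* $v',v''$. The third, if present, is its *middle wire* $v$.

A diagram has two kinds of *junctions*. A *crossing* consists of two perpendicular wires that meet at a point on no inner wire. A *gate* consists of a pair $(y,z)$ and the vertical wires that meet $y$.

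A *solution* of the diagram assigns a value $u_w\in[0,1]$ to every wire $w$ so that

- the two wires of a crossing have equal values;
- in every gate, $u_{v'}=u_y=u_{v''}$;
- $u_y+u_z=u_v$ in a gate with a middle wire, and $u_y+u_z=1$ in a gate without one.

Widen each wire symmetrically, without changing its length, to a rectangular strip. The width is $2\varepsilon$ for inner wires and $\varepsilon$ for all others, with $\varepsilon$ sufficiently small. We denote a strip by the same letter as its wire. A gate then looks as follows, with the vertical strips drawn as single lines.

```
             v'      v       v''
             |       |       |
          +--|-------|-------|--+  y
      +---|--|-------|-------|--|-------+
      |   |  |       |       |  |       |  z
      +---|--|-------|-------|--|-------+
          +--|-------|-------|--+
             |       |       |
```

If there are $N$ wires, the sides of the strips lie on $n=2N$ horizontal lines and $n$ vertical lines. We take these lines as the rows and columns of a matrix. The grid point $(r,s)$ is identified with the open region that has $r$ rows above it and $s$ columns to its left. Thus each grid point lies either inside or outside each strip. By (D1), the following two facts hold.

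- **(F1)** Each row and each column contains a side of exactly one strip, and so exactly two corners of strips.
- **(F2)** No row or column runs between the long sides of a strip, except that the two rows of $z$ run between those of $y$.

For any $u\in[0,1]^N$, put $t_w=u_w$ if $w$ is horizontal and $t_w=1-u_w$ if $w$ is vertical. Let $A_u$ have the entry $t_w$ at the upper left and lower right corners of each strip $w$, the entry $1-t_w$ at its other two corners, and zeros elsewhere. By (F1), $A_u$ is bistochastic. It is a permutation matrix exactly when $u\in\{0,1\}^N$. Its copula is
$$C_u(x)=C_*(x)+\sum_{w\ni x}t_w, \tag{2}$$
where $C_*$ is the permutation copula obtained when all $t_w=0$.

### 3.2. The bounds

A grid point that lies in two or more strips belongs to exactly one junction. If $u$ satisfies the equations of that junction, the sum in (2) has the following value.

| Strips containing $x$ | $\sum_{w\ni x}t_w$ |
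|---|---|
| none | $0$ |
| only $w$ | $t_w$ |
| the two wires of a crossing | $1$ |
| $y$ and a side wire | $1$ |
| $y$, $z$ and a side wire | $1+u_z$ |
| $y$ and $z$, no middle wire in the gate | $1$ |
| $y$ and $z$, gate with middle wire $v$ | $u_v$ |
| $y$ and $v$ | $1-u_z$ |
| $y$, $z$ and $v$ | $1$ |

Each entry is constant or depends on the value of one wire. We define $P(x)-C_*(x)$ and $Q(x)-C_*(x)$ to be the minimum and the maximum of the entry as this value ranges over $[0,1]$. Then $P$ and $Q$ are integer-valued and $\max(Q-P)=1$. The definition makes sense even if the diagram has no solution.

**Example 3.2.** Take two wires that cross, with common value $u$. The matrices $A_u$, and those of $P$ and $Q$, are
$$\begin{pmatrix}0&1-u&u&0\\u&0&0&1-u\\1-u&0&0&u\\0&u&1-u&0\end{pmatrix},\quad
\begin{pmatrix}0&0&1&0\\0&1&-1&1\\1&-1&1&0\\0&1&0&0\end{pmatrix},\quad
\begin{pmatrix}0&1&0&0\\1&-1&1&0\\0&1&-1&1\\0&0&1&0\end{pmatrix}.$$
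The last two are the dense ASM $F_4^3$ and $F_4^2$ of [1]. They form the smallest dense dual pair in [4].

### 3.3. Duality and the credal set

Let $\Gamma$ be the bipartite graph that joins each junction to its wires. The diagram is *$k$-sparse* if every cycle of $\Gamma$ contains more than $k$ junctions.

**Theorem 3.3.** *Consider a $k$-sparse diagram with $N$ wires, where $k\ge4$.*

1. *The map $u\mapsto C_u$ is an affine bijection from its solutions onto $\mathcal C(P,Q)$. The $0/1$ solutions correspond to the permutation copulas.*
2. *The pair $(P,Q)$ is $k$-consistent with the permutation copulas $C_u$, $u\in\{0,1\}^N$.*
3. *The pair $(P,Q)$ is a dual pair of ASM of size $2N$ and width one.*
4. *If every wire takes each of the values $0$ and $1$ in some solution, then $(P,Q)$ is coherent.*

*Proof.* (1) The map is affine and injective, and the table shows that it sends solutions into $\mathcal C(P,Q)$. Conversely, let $C=Q(B)\in\mathcal C(P,Q)$. Then $C=C_*$ at all grid points that lie in no strip.

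Consider a short side of a strip $w$ that is not an inner wire. By (F2), the two corners of $w$ on this side form a $2\times1$ or $1\times2$ block of the matrix. The grid point of $w$ next to this side lies in no other strip. The four grid points at the corners of the block are reached from it by crossing only sides of $w$, so they lie in no strip. The block therefore has the same mass under $C$ as under $C_*$, namely $1$.

Applying this to both short sides, we see that the four corners of $w$ carry mass $2$. They exhaust the two rows and the two columns of $w$, and form a $2\times2$ bistochastic matrix.

For an inner wire $y$, apply the same argument to the $4\times1$ block along each short side. This block has mass $1$. Its two middle rows are already exhausted by $z$, so the mass lies at the corners of $y$.

Hence $B=A_u$ for some $u\in[0,1]^N$. The constant entries $1$ in the table now give all the junction equations, so $u$ is a solution.

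(2) Let $X$ be a set of at most $k$ grid points. They belong to at most $k$ junctions, and these junctions together with their wires span a forest in $\Gamma$.

The equations of a single junction have a $0/1$ solution in which any one chosen wire takes any prescribed value in $\{0,1\}$. For a gate with a middle wire, this is seen from the solutions $(u_y,u_z,u_v)=(0,0,0),(1,0,1),(0,1,1)$. The other cases are immediate.

If $x\in X$ is free, its table entry depends on one wire. Give this wire the value that produces the required bound. Extend the assignment through the forest one junction at a time, starting arbitrarily in the other components. Give all remaining wires the value $0$. By the table, $P\le C_u\le Q$ on $X$. If $x$ is fixed, any starting values will do.

(3) By (2) and Lemma 2.3, it suffices to find the mirrors. A rectangle has volume zero for every $C_u$ if it contains no corner of a strip.

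By (D2) and the table, every strip contains a fixed point. The grid points of an inner strip $y$ lie on three horizontal levels, and $z$ meets only the central one. Each level contains a fixed point of $y$. On the upper and lower levels there are fixed points on both side wires. On the central level there is one on the middle wire or, if there is no middle wire, at any point outside the vertical strips.

Let $x$ be free. In each of the following cases we find a fixed point $p$ aligned with $x$, and two fixed points $q_1,q_2$ on either side of $x$ in the perpendicular direction. We then check that the rectangles spanned by $x,p,q_1$ and by $x,p,q_2$ contain no corner of a strip. Since $x$ is a main corner of one and an opposite corner of the other, they are the required mirrors.

*Case 1: $x$ lies in exactly one strip $w$, and $w$ is not an inner wire.* Let $p$ be a fixed point of $w$. Let $q_1,q_2$ be the neighbours of $x$ across the long sides of $w$. By (F1) they lie in no strip. The matrix positions of each rectangle lie on one long side of $w$, strictly between its two corners.

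*Case 2: $x$ lies in an inner strip $y$ and in no vertical strip.* Let $p$ be a fixed point of $y$ on the level of $x$. Let $q_1,q_2$ be the first grid points outside $y$ directly above and below $x$. Only sides of $y$ and $z$ are crossed to reach them, so they lie in no strip. The matrix positions of both rectangles lie in the rows of $y$ and $z$, strictly between the ends of $y$. There are no corners of strips there.

*Case 3: $x$ lies in an inner strip $y$ and in a vertical strip.* If the vertical strip is a side wire, then $x$ is on the central level. Take a fixed point $p$ of $y$ on that level, and the neighbours $q_1,q_2$ above and below $x$. If it is the middle wire, then $x$ is on the upper or lower level. Take the central point $p$ of the middle wire, and the points $q_1,q_2$ of the two side wires on the level of $x$. In both situations the rectangles lie in the interior of $y$, which contains no corner of a strip.

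Every other grid point lies in no strip or at a crossing, and is fixed. This proves (3).

(4) At a free point, the two bounds are attained when one particular wire has the values $0$ and $1$. The claim follows from (1). $\square$

## 4. Dual pairs and rational polytopes

### 4.1. Planar systems

A *system* is a finite list of equations of the forms
$$X+Y=Z\qquad\text{and}\qquad X+Y=1$$
in a nonempty set of variables ranging over $[0,1]$. A variable may occur more than once in an equation. The *incidence graph* joins each equation to its variables, with one edge for each occurrence. The system is *planar* if this graph is planar.

**Lemma 4.1.** *Fix $k\ge4$. From a planar system one can construct in polynomial time a $k$-sparse diagram whose wires are labelled by the variables, with every variable used as a label. The solutions of the diagram are exactly the assignments that give each wire the value of its label in a solution of the system.*

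*Proof.* Replace each variable vertex by a tree of maximum degree three, preserving planarity, and subdivide multiple edges. A planar graph of maximum degree at most four can be drawn without crossings, in polynomial time, with edges that follow the lines of a grid of polynomial size [16]. Take such a drawing and magnify it.

In a small box around each equation, place a gate. It has a middle wire if the equation is $X+Y=Z$, and none if it is $X+Y=1$. Add one more vertical wire that crosses $z$ to the right of $y$. Label $y$ and the side wires by $X$, label $z$ and the extra wire by $Y$, and label the middle wire by $Z$.

Prolong the left side wire, the middle wire if present, and the extra wire downwards. Join them to the corresponding edges by disjoint rectilinear paths in the box. This is possible after exchanging the roles of $X$ and $Y$ if necessary, since that reverses the cyclic order of three edges. Insert more than $k$ bends into each of these paths.

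The remaining maximal segments of the drawing become wires, labelled by their variables. Prolong segments slightly so that every bend and every branching becomes a crossing. Represent a variable that occurs in no equation by two crossing wires. A small perturbation then gives (D1) without changing the junctions.

The equations of the crossings and side wires say exactly that wires with the same label have the same value. The remaining gate equations are those of the system. Finally, each cycle of $\Gamma$ passes through a gate and leaves it along a path with more than $k$ crossings. $\square$

**Lemma 4.2.** *Let $K$ be a polytope, possibly empty, given by rational linear inequalities. One can construct in polynomial time a planar system whose solution set is affinely isomorphic to $K$.*

*Proof.* The coordinates of the points of $K$ are bounded by $2^L$, with $L$ polynomial in the input size [14, Ch. 10]. Translate $K$, add slack variables and clear denominators. This identifies $K$ with the set of nonnegative solutions of equations $\ell_i(x)=\ell_i'(x)$, where both sides are affine functions with nonnegative integer coefficients. Choose $m\ge1$, polynomial in the input size, so that all $x_j$ and all $\ell_i(x)$ are at most $2^m$ on this set.

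Use the variables $X_j=2^{-m}x_j$. The equations
$$O+O=O,\qquad H_1+H_1=1,\qquad H_{j+1}+H_{j+1}=H_j\quad(1\le j<m)$$
provide the constants $0$ and $2^{-m}$. Compute $U_i=2^{-m}\ell_i$ and $U_i'=2^{-m}\ell_i'$ by doubling and adding, following the binary expansions of the coefficients, and impose $U_i+O=U_i'$. Every intermediate value is nonnegative and at most the final one, so it lies in $[0,1]$ on $K$. All new variables are affine functions of the $X_j$. The solution set is thus affinely isomorphic to $K$.

Draw the incidence graph with polynomially many crossings, each involving two edges. Subdivide the edges between their crossings, and give each new piece its own variable. Suppose that at a crossing the pieces $A$ and $B$ continue as $A'$ and $B'$. Replace the crossing by
$$a+a=A,\qquad b+b=B,\qquad a'+a'=A',\qquad b'+b'=B',$$
$$a'+b=s,\qquad a+b=s,\qquad a+b'=s,$$
with new variables $a,b,a',b',s$. These equations force $A'=A$ and $B'=B$. For all $A,B\in[0,1]$ they have exactly one solution, which is linear in $A,B$ and lies in $[0,1]$.

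To draw them, put $a',b,a,b'$ in this order on a circle. Place the last three equations on the three arcs between consecutive ones, and put $s$ at the centre. The first four equations attach from outside. The resulting system is planar. $\square$

### 4.2. Universality

**Theorem 4.3.** *Fix $k\ge4$, and let $K$ be a polytope, possibly empty, given by rational linear inequalities. One can construct in polynomial time:*

1. *a dual pair of ASM of width one, $k$-consistent with the permutation copulas, whose credal set is affinely isomorphic to $K$;*
2. *a coherent dual pair of ASM of width one whose credal set has a face affinely isomorphic to $K$. Each value of its bounds is attained by a permutation copula in the credal set.*

*Proof.* Part (1) follows from Lemmas 4.2 and 4.1 and Theorem 3.3.

For (2), start with the planar system of Lemma 4.2. Replace every occurrence of a variable $X$ in an equation by a new variable $X'$. For each occurrence, add three further variables $T,G,G'$ and the equations
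$$T+G=X,\qquad T+G'=X'.$$
The system stays planar. The solutions in which all variables $G,G'$ vanish form a face, and this face is affinely isomorphic to $K$.

Any values $X,X'\in\{0,1\}$ extend to these two equations with $T=0$. The values $X=X'=1$ also extend with $T=1$. The old equations now involve distinct variables and have no variables in common. Hence every variable takes each of the values $0$ and $1$ in some $0/1$ solution. Apply Lemma 4.1 and Theorem 3.3. $\square$

Taking $K=\emptyset$ gives dual pairs of ASM that do not avoid sure loss, although on any $k$ grid points they are indistinguishable from a coherent pair. Taking $K$ to be a point gives dual pairs of ASM that avoid sure loss but are not coherent. By (2), a dual pair can have an arbitrarily complicated credal set even when its coherence is proved by permutation matrices.

### 4.3. Certificates of sure loss

Let $\mathcal R$ be a finite list of rectangles, with repetitions allowed. Let $\mu(x)$ be the number of times $x$ occurs as a main corner, minus the number of times it occurs as an opposite corner. Put
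$$L(\mathcal R)=\sum_{\mu(x)>0}\mu(x)Q(x)+\sum_{\mu(x)<0}\mu(x)P(x).$$
By [12, Prop. 16], a discrete imprecise copula fails to avoid sure loss if and only if $L(\mathcal R)<0$ for some $\mathcal R$. We call such a list a *certificate*.

**Theorem 4.4.** *For every $m\ge1$ there is a dual pair of ASM of width one and size $O(m)$ that does not avoid sure loss, and for which every certificate has at least $2^{m-1}$ rectangles, counted with repetitions.*

*Proof.* Consider the system
$$X_1+X_1=1,\qquad X_{j+1}+X_{j+1}=X_j\quad(1\le j<m),\qquad X_m+X_m=X_m .$$
It has no solution. Its incidence graph is a path with multiple edges. The diagram of Lemma 4.1, with $k=4$, can therefore be drawn as a row of $m+1$ gates with a bounded number of wires per gate. By Theorem 3.3 it gives a dual pair of size $O(m)$ with an empty credal set.

Give the wires labelled $X_j$ the value $2^{-j}$, and put $\eta=2^{-m}$. All junction equations hold except the sum equation of the last gate, where $u_y=u_z=u_v=\eta$. By (2), the copula $C_u$ violates the bounds only at the point in $y$, $z$ and $v$ of that gate, where it equals $Q+\eta$. Thus $P\le C_u\le Q+\eta$, and every list satisfies
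$$0\le\sum_{R\in\mathcal R}V_{C_u}(R)=\sum_x\mu(x)C_u(x)\le L(\mathcal R)+2\eta\,|\mathcal R| .$$
For a certificate, $L(\mathcal R)$ is a negative integer. Hence $|\mathcal R|\ge1/(2\eta)=2^{m-1}$. $\square$

## 5. Coherent dual pairs and permutation matrices

To combine coherence with an obstruction to permutation matrices, we need a system whose $0/1$ solutions are more restricted than its real solutions.

**Lemma 5.1.** *There is a planar system $\mathcal Z(G)$, with a distinguished variable $G$, such that:*

1. *the zero assignment is a solution, and $G=0$ in every $0/1$ solution;*
2. *every variable, including $G$, takes the value $1$ in some solution with $G\in\{0,1\}$.*

*Proof.* Take the planar multigraph with vertices $1,2,3$, edges $e=12$ and $e'=13$, two edges $f,f'$ between $2$ and $3$, and a half-edge $g$ at $1$. Assign a variable $D_\alpha$ to each edge or half-edge $\alpha$, with $D_g=G$. At a vertex with incident edges $\alpha,\beta,\gamma$, introduce three new variables and the equations
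$$U_{\alpha\beta}+U_{\alpha\gamma}=D_\alpha,\qquad 
U_{\alpha\beta}+U_{\beta\gamma}=D_\beta,\qquad 
U_{\alpha\gamma}+U_{\beta\gamma}=D_\gamma .$$
This replaces each vertex by a hexagon, so the system is planar.

In a $0/1$ solution, $D_\alpha+D_\beta+D_\gamma$ is even at each vertex. Adding these three sums shows that $G$ is even. This proves (1).

Let $E$ be a set of edges, possibly including $g$, in which every vertex has degree $0$, $2$ or $3$. Its indicator function extends to a solution. At a vertex of degree $2$, give the value $1$ to the variable $U$ of the two chosen edges, and $0$ to the other two. At a vertex of degree $3$, give all three variables the value $\frac12$. At a vertex of degree $0$, use zeros. The five sets
$$\{f,f'\},\quad\{e,e',f\},\quad\{e,e',f'\},\quad\{g,e,f,f'\},\quad\{g,e',f,f'\}$$
are of this kind. At each vertex, each pair of incident edges occurs in one of these sets without the third edge. This proves (2). $\square$

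For example, join two disjoint copies $\mathcal Z(G)$ and $\mathcal Z(G')$ by the equation $G+G'=1$. Every variable takes both values $0$ and $1$, but there is no $0/1$ solution. Lemma 4.1 and Theorem 3.3 then give a coherent dual pair of ASM that contains no permutation copula.

**Theorem 5.2.** *It is NP-complete to decide whether a given coherent dual pair of ASM of width one contains a permutation copula.*

*Proof.* The conditions on the input can be checked in polynomial time, using linear programming for coherence. A permutation is a certificate for a positive answer, so the problem is in NP.

We reduce from positive planar 1-in-3-SAT, which is NP-complete [10]. An instance is a family of clauses, each a set of three variables, with a planar incidence graph. The question is whether some $0/1$ assignment gives exactly one variable of each clause the value $1$.

For each clause $\{X,Y,Z\}$, introduce new variables $S,T,G$ and the equations
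$$X+Y=S,\qquad S+Z=T,\qquad T+G=1,$$
and attach a new copy of $\mathcal Z(G)$. The resulting system is planar. In a $0/1$ solution every $G$ vanishes, so $X+Y+Z=1$ in every clause. Conversely, a satisfying assignment extends to a $0/1$ solution by using the zero solution of each $\mathcal Z(G)$.

We claim that every variable takes each of the values $0$ and $1$ in some real solution, whether or not the instance is satisfiable. Consider the assignments in which at most one original variable is $1$ and all the others are $0$. They determine $0/1$ values of every $S$, $T$ and $G$. Each original variable, and each $S$, $T$ and $G$, takes both values among these assignments. By Lemma 5.1, each copy of $\mathcal Z(G)$ can be completed for either value of $G$, independently of the other copies. The same lemma then gives both values for the variables inside each copy. This proves the claim.

Lemma 4.1 and Theorem 3.3 now produce, in polynomial time, a coherent dual pair of ASM of width one. It contains a permutation copula if and only if the instance is satisfiable. $\square$

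The ASM of size $n$ form the Dedekind–MacNeille completion of the Bruhat order on permutations [6]. Theorem 5.2 thus shows that it is NP-complete to decide whether an interval of this completion contains a permutation. It also has a consequence for rounding.

**Corollary 5.3.** *Given a rational bistochastic matrix $B$, it is NP-complete to decide whether some permutation matrix $\Pi$ satisfies $|Q(\Pi)-Q(B)|<1$ at every grid point.*

*Proof.* Membership in NP is clear. In the preceding proof, list two explicit solutions for each variable, one with value $0$ and one with value $1$. Let $u$ be the solution of the diagram given by their average, and put $B=A_u$.

Every $u_w$ lies strictly between $0$ and $1$, so $P=\lfloor C_u\rfloor$ and $Q=\lceil C_u\rceil$. An integer-valued function is at distance less than $1$ from $C_u$ everywhere if and only if it lies between $P$ and $Q$. $\square$

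## 6. The length of a chain of dual pairs

A *chain of dual pairs* is a sequence of proper discrete quasi-copulas in which each member forms a dual pair with the next. For $n\ge4$, the dense ASM $F_n^{n-1},\dots,F_n^2$ give a chain with $n-2$ members that cannot be extended [4, Cor. 4.9]. We show that no chain is longer.

Dibala et al. [3] proved that iterating the main transformation converges to a copula. The next theorem bounds the negative volume that remains after $k$ steps. For $k=0$, its full-domain part is the classical bound $-\frac13$ of Nelsen et al. [11].

**Theorem 6.1.** *Let $Q_0$ be a quasi-copula and put $Q_{j+1}=(Q_j)_M$. For all $k\ge0$ and all rectangles $R$,*
$$V_{Q_k}(R)\ge-\Big\lfloor\frac{n}{k+3}\Big\rfloor\quad\text{on }L_n^2,\qquad 
V_{Q_k}(R)\ge-\frac1{k+3}\quad\text{on }[0,1]^2 .$$
*In particular, on $L_n^2$ with $n\ge3$, the function $Q_{n-2}$ is a copula, and a chain of dual pairs has at most $n-2$ members. For $n\ge4$ the dense chain shows that the number $n-2$ cannot be lowered in either statement.*

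*Proof.* Suppose that $V_{Q_k}(R)=-\eta<0$. In the discrete case put $\lambda=\lceil\eta\rceil$. In the full-domain case put $\lambda=\eta$ and $n=1$. Call a rectangle *$j$-negative* if its $Q_j$-volume is at most $-\eta$.

For a quasi-copula, the absolute value of a volume is at most either side length of the rectangle. So both sides of a $j$-negative rectangle have length at least $\lambda$. Extending such a rectangle to any side of the domain gives a rectangle of nonnegative volume, so the added part has volume at least $\eta$. Hence a $j$-negative rectangle is at distance at least $\lambda$ from each side of the domain.

Put $h(r,s)=s-r$. The preceding observations give two facts about a $j$-negative rectangle.

- We have $|h|\le n-2\lambda$ at its corners.
- The value of $h$ at either main corner is at least $\lambda$ below its value at the upper right corner, and at least $\lambda$ above its value at the lower left corner.

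Let $j\ge1$, and let $x$ be an opposite corner of a $j$-negative rectangle. Since $(Q_{j-1},Q_j)$ is an imprecise copula, the second inequality in (1) gives $Q_j(x)-Q_{j-1}(x)\ge\eta$. By the definition of the main transformation, $x$ is a main corner of a $(j-1)$-negative rectangle. In the full-domain case the minimum in that definition is attained by continuity.

Start at the upper right corner of $R$. Apply this step $k$ times, each time moving to the upper right corner of the new rectangle. Each move increases $h$ by at least $\lambda$. Do the same with lower left corners, so that each move decreases $h$ by at least $\lambda$. The two starting values of $h$ differ by at least $2\lambda$. Comparing the two final values, we obtain
$$2(k+1)\lambda\le2(n-2\lambda).$$
Thus $\lambda\le n/(k+3)$, which proves both bounds.

For $k=n-2$ the discrete bound is $0$, so $Q_{n-2}$ is a copula. Each member of a chain is the main transform of the previous one, so a chain has at most $n-2$ members. $\square$

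## 7. Conclusions

Self-duality places no restriction on the affine type of a rational credal set, even for ASM bounds of width one. Sure loss in such a pair can be invisible on any fixed number of grid points, and its certificates can be exponentially long. Coherence does not guarantee a permutation matrix, and unless P = NP there is no polynomial-time test for the existence of one. In contrast, chains of dual pairs obey a sharp length bound, which the dense chain attains.

Two questions remain. For coherent dual pairs of ASM we obtain arbitrary rational polytopes only as faces, and it would be interesting to know which polytopes occur as the whole credal set. We also do not know whether $F_n^{n-1}$ is the only ASM that needs all $n-2$ main transformations to reach a permutation matrix.

## References

[1] R. A. Brualdi and M. W. Schroeder. Alternating sign matrices and their Bruhat order. *Discrete Math.* 340 (2017), 1996–2019.

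[2] J. A. De Loera and S. Onn. All linear and integer programs are slim 3-way transportation programs. *SIAM J. Optim.* 17 (2006), 806–821.

[3] M. Dibala, S. Saminger-Platz, R. Mesiar and E. P. Klement. Defects and transformations of quasi-copulas. *Kybernetika* 52 (2016), 848–865.

[4] T. Košir and E. Perrone. Discrete imprecise copulas. arXiv:2408.15352, 2024.

[5] T. Košir, E. Perrone and N. Stopar. Dense alternating sign matrices and imprecise copulas. arXiv:2607.06178, 2026.

[6] A. Lascoux and M.-P. Schützenberger. Treillis et bases des groupes de Coxeter. *Electron. J. Combin.* 3(2) (1996), R27.

[7] C. Liu and B. Meng. Hidden circuits and exact counting in ordered graphs. arXiv:2609.18132, 2026.

[8] W. F. McColl. Planar crossovers. *IEEE Trans. Comput.* C-30 (1981), 223–225.

[9] I. Montes, E. Miranda, R. Pelessoni and P. Vicig. Sklar's theorem in an imprecise setting. *Fuzzy Sets and Systems* 278 (2015), 48–66.

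[10] W. Mulzer and G. Rote. Minimum-weight triangulation is NP-hard. *J. ACM* 55(2) (2008), Article 11.

[11] R. B. Nelsen, J. J. Quesada-Molina, J. A. Rodríguez-Lallena and M. Úbeda-Flores. Some new properties of quasi-copulas. In *Distributions with Given Marginals and Statistical Modelling*, Kluwer, 2002, 187–194.

[12] M. Omladič and N. Stopar. Final solution to the problem of relating a true copula to an imprecise copula. *Fuzzy Sets and Systems* 393 (2020), 96–112.

[13] D. Průša and T. Werner. Universality of the local marginal polytope. *IEEE Trans. Pattern Anal. Mach. Intell.* 37 (2015), 898–904.

[14] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[15] G. S. Tseitin. On the complexity of derivation in propositional calculus. In *Studies in Constructive Mathematics and Mathematical Logic, Part II*, 1968, 115–125.

[16] L. G. Valiant. Universality considerations in VLSI circuits. *IEEE Trans. Comput.* C-30 (1981), 135–140.

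[17] P. Walley. *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall, 1991.
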